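# A Polynomial-Time Upper Bound with an Accuracy Guarantee for Spatial Market Competition with Fine Price Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the model of Beresnev and Suslov in which a leader company and then a follower company choose products and prices. Their upper bound for the leader's profit requires solving an NP-hard problem, and its error may be almost the whole volume $R$ of the market. We construct a bound of guaranteed accuracy for spatial markets. In such a market, valuations have limited range and depend in a Lipschitz way on a fixed number of product characteristics and on distance in a network that excludes a fixed minor. We assume that prices come from a sufficiently fine grid and do not affect fixed costs. The magnitudes of costs, demands, and reservation prices are arbitrary. For fixed $\varepsilon>0$, the bound is computed in expected polynomial time, with degree independent of $\varepsilon$. It exceeds by at most $\varepsilon R$ the leader's optimum against a follower that adds $\varepsilon$ times the leader's revenue to its own objective. The algorithm also finds a decision with a matching lower guarantee. The task becomes NP-hard if the fine grid, the restriction on the network, or the perturbation of the follower's objective is omitted.

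**Key words:** market competition, pricing, competitive facility location, bilevel programming, upper bound, approximation scheme

## INTRODUCTION

The article [1] describes a market as a Stackelberg game. The leader company selects kinds of products and their prices, the follower company replies, and each consumer takes the offer that he likes best. Among its optimal replies, the follower selects one that is worst for the leader. The main theorem of [1], which extends [2], bounds the leader's optimal profit by means of a classical facility location problem. That problem is NP-hard, and the theorem gives no estimate of the error.

Later work embedded such bounds in branch-and-bound methods [3] and strengthened them by cuts until the optimum is reached [4]. A hierarchy of bounds for general bilevel problems, based on locally optimal replies, appears in [5]. These methods solve integer programs, and we know of no accuracy guarantee for them after a polynomial amount of work. The complexity of the model is studied in [6]. The related $(r|p)$-centroid problem, which has neither prices nor fixed costs, admits an approximation scheme on paths [7] and is $\Sigma_2^P$-hard on planar networks [8].

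In this article we obtain an upper bound that is both computable in polynomial time and of guaranteed accuracy. It applies to spatial markets with fine price grids, defined in Section 1. These include competition on planar road networks, in a space of characteristics of any fixed dimension, and in both at once. Let $L^*_\theta$ be the leader's optimal profit when the follower maximizes its own profit plus $\theta$ times the leader's revenue, so that $L^*_0$ is the optimum studied in [1]. Let $R$ be the volume of the market. We compute numbers $LB$ and $UB$ with

$$L^*_{-\varepsilon}-\varepsilon R\le LB\le L^*_0\le UB\le L^*_{\varepsilon}+\varepsilon R,$$

together with a decision that earns at least $LB$. We know of no earlier guarantee of this kind for the model with prices and fixed costs.

The result has limits. The bound of [1] applies to arbitrary preferences and price lists, whereas ours does not. We do not claim that ours is smaller on every instance, although the minimum of the two is of course valid. The constant factor in the running time is enormous, so the result is theoretical.

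Several tools are borrowed. Lemma 1 is a form of the value function penalty of bilevel programming [9]. Resolving near-ties by a proportional discount is an idea of Nisan from monopoly pricing (see [10]), which we apply to two sellers at different rates. We also use shifted grids [11], padded partitions [12, 13], and trimming of dynamic programs [14]. The procedure in Lemma 3 is modeled on the splitter game [15] and the Baker game [16]. Related metric notions of sparsity appear in [17].

Section 1 states the model and our assumptions. Section 2 constructs the upper bound and estimates its error. Section 3 gives the algorithm and the approximate solution. Section 4 compares the two bounds on an example and shows why restrictions are needed.

## 1. THE MATHEMATICAL MODEL

Let $I=I_L\cup I_F$ be the set of $m$ products of the leader and the follower, and let $J$ be the set of $n$ consumers. Consumer $j$ has a linear order $\succ_j$ on $I$. If $i$ is the first offered product in this order, then its owner receives $p_{ij}\ge0$. The products have fixed costs $f_i\ge0$ for $i\in I_L$ and $g_i\ge0$ for $i\in I_F$. We write $f(X)$ and $g(Z)$ for their sums over sets.

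We may assume that $I_L\cap I_F=\emptyset$. Indeed, a common product can be replaced by two copies, with the leader's copy ranked immediately before the follower's.

For decisions $X\subseteq I_L$ and $Z\subseteq I_F$, let $\ell(X,Z)$ be the leader's revenue, and let $F(X,Z)$ be the follower's revenue minus $g(Z)$. For $|\theta|\le1$, put

$$\Phi_\theta(X)=\max_Z\{F(X,Z)+\theta\,\ell(X,Z)\},\tag{1}$$

$$L_\theta(X)=\min\{\ell(X,Z)\mid Z\text{ attains (1)}\}-f(X),\qquad L^*_\theta=\max_X L_\theta(X).$$

Then $L^*_0$ is the optimal value of problem (1′), (2)–(9) of [1].

We now specify the markets under study. A product $i=(a,c)$ consists of a *kind* $a$, which belongs to one company, and a *markup* $c\in C_a$, which is the price minus the unit cost. The fixed cost of a product depends only on its kind.

Consumer $j$ has a demand $q_j>0$ and a valuation $u_j(a)\in[0,v_j]$ of each kind, net of its unit cost, where $v_j>0$. His *surplus* from $i=(a,c)$ is $s_j(i)=u_j(a)-c$. The order $\succ_j$ ranks the products by surplus, with ties broken in any fixed way. We have $p_{ij}=q_jc$ if $s_j(i)\ge0$, and $p_{ij}=0$ otherwise. We treat buying nothing as an option with zero surplus and zero markup.

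The *weight* of consumer $j$ is $q_jv_j$, and the *volume* of the market is $R=\sum_jq_jv_j$. Since $0\le\ell\le R$, a reply attaining (1) is within $|\theta|R$ of the follower's maximal profit.

Fix integers $h\ge3$ and $d\ge0$ and a number $\lambda\ge1$. Let $G$ be a connected graph with positive edge lengths and no $K_h$ minor. Suppose that each kind $a$ has a vertex $w_a$ of $G$ and a vector $y_a\in\mathbb R^d$, and that each consumer has $w_j$ and $y_j$ likewise. These data are part of the input. Write $\|\cdot\|$ for the maximum norm. We call the market *spatial* if, for all $j$, $a$, and $a'$,

$$u_j(a)>0\ \Longrightarrow\ \operatorname{dist}(w_j,w_a)\le\lambda v_j\ \text{ and }\ \|y_j-y_a\|\le\lambda v_j,\tag{2}$$

$$u_j(a')\ge u_j(a)-\max\{0,\operatorname{dist}(w_j,w_{a'})-\operatorname{dist}(w_j,w_a)\}-\|y_a-y_{a'}\|.\tag{3}$$

The standard example is as follows. From the reservation price $v_j$, subtract the travel distance, the nonnegative unit cost, and the Euclidean distance between the $d-1$ characteristics of the kind and the consumer's ideal. Let $u_j(a)$ be the positive part of the result. Take the unit cost as the last coordinate of $y_a$, take zero as that of $y_j$, and multiply all vectors by $d$. Then (2) and (3) hold with $\lambda=d$, whatever the numerical data.

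Let $v_{\min}$ and $v_{\max}$ be the extreme values of $v_j$, and assume that $C_a\subset(0,v_{\max}]$. The price grid is *$\delta$-fine* if, for each kind $a$ and each $c\in[0,v_{\max}]$, some $c'\in C_a$ satisfies

$$|c'-c|\le\delta\max\{c,v_{\min}\}.$$

A geometric grid with $O(\delta^{-1}\log(v_{\max}/(\delta v_{\min})))$ markups has this property.

In Sections 2 and 3 we fix $\varepsilon\in(0,1]$, put

$$\alpha=\varepsilon^2/25,\qquad\delta=\alpha^4,$$

and consider a spatial market with a $\delta$-fine grid. A *constant* is a number depending only on $\varepsilon$, $h$, $d$, and $\lambda$.

## 2. AN UPPER BOUND FOR THE OPTIMAL PROFIT OF THE LEADER

We first bound the leader's profit in terms of the optimal values (1). This step needs no assumptions on the market.

**Lemma 1.** *If $\theta<\theta'$, then every $X$ satisfies*

$$L_\theta(X)\le\frac{\Phi_{\theta'}(X)-\Phi_\theta(X)}{\theta'-\theta}-f(X)\le L_{\theta'}(X).$$

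*Proof.* Let $Z$ and $Z'$ be any replies attaining (1) for $\theta$ and $\theta'$ respectively. Substituting each into the other problem gives

$$(\theta'-\theta)\ell(X,Z)\le\Phi_{\theta'}(X)-\Phi_\theta(X)\le(\theta'-\theta)\ell(X,Z').\qquad\square$$

Next we show that near-ties between products can be resolved by small changes of prices. Define the *gain* $\varphi_\theta(i)$ of a product with markup $c$ as $c$ if $i\in I_F$ and as $\theta c$ if $i\in I_L$. Buying nothing has gain zero. The objective in (1) is then $\sum_jq_j\varphi_\theta(i_j)-g(Z)$, where $i_j$ is the choice of consumer $j$.

An available option is *$\tau$-acceptable* for $j$ if its surplus is within $\tau v_j$ of the greatest available surplus. Put

$$\Psi^\tau_\theta(X)=\max_Z\Big\{\sum_jq_j\max\{\varphi_\theta(i)\mid i\text{ is $\tau$-acceptable for $j$ given }X\cup Z\}-g(Z)\Big\},$$

and abbreviate $\Psi^\delta_\theta$ to $\Psi_\theta$.

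For $|\gamma|\le1/4$, write $S\to_\gamma S'$ if every product of either set has a *partner* of the same kind in the other set, such that the markups $c$ in $S$ and $c'$ in $S'$ satisfy

$$|c'-(1-\gamma)c|\le2\delta\max\{c,c',v_{\min}\}.$$

If $\gamma\ge0$, then every $S$ has such an $S'$, obtained by rounding $(1-\gamma)c$ to the grid. If $\gamma\le0$, then every $S'$ has such an $S$, obtained by rounding $c'/(1-\gamma)$. In both cases the constructed set has no greater fixed cost than the given one.

If the larger of two partners' markups exceeds $v_{\min}$, then it is at most twice the smaller. Hence $\min\{c,c'\}\le2v_j$ implies $\max\{c,c',v_{\min}\}\le4v_j$, and therefore

$$|c'-(1-\gamma)c|\le8\delta v_j,\qquad|c'-c|\le(4|\gamma|+8\delta)v_j.\tag{4}$$

For $\tau\le1$, every $\tau$-acceptable product has markup at most $2v_j$, so (4) applies to it and its partner.

**Lemma 2.** *If $|\theta|\le1$ and $X\to_{\theta\alpha^2}X'$, then*

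$$\Psi_\theta(X)\le\Phi_\theta(X')+\alpha R,\qquad|\Phi_0(X)-\Phi_0(X')|\le9\alpha R.$$

*In particular, $\Psi_0(X)\le\Phi_0(X)+\alpha R$ for every $X$.*

*Proof.* We first show that if $0<\gamma\le1/4$, $0\le\tau\le1$, and $X\to_{\theta\gamma}X'$, then

$$\Psi^\tau_\theta(X)\le\Phi_\theta(X')+\Big(\frac{\tau+16\delta}{\gamma}+4\gamma+8\delta\Big)R.\tag{5}$$

Let $Z$ and the options $i_j$ attain $\Psi^\tau_\theta(X)$. Take $Z'$ with $Z\to_\gamma Z'$ and $g(Z')\le g(Z)$.

Fix $j$. Let $k'$ be his actual choice given $X'\cup Z'$, and let $k$ be a partner of $k'$. Let $i'_j$ be a partner of $i_j$. Buying nothing is its own partner. By (4), in each of these two pairs the surplus of the primed option differs by at most $8\delta v_j$ from the value of $s_j+\gamma\varphi_\theta$ at the unprimed one. Since $s_j(k')\ge s_j(i'_j)$ and $s_j(i_j)\ge s_j(k)-\tau v_j$, we obtain

$$\gamma\varphi_\theta(k)\ge\gamma\varphi_\theta(i_j)-(\tau+16\delta)v_j.$$

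Also $\varphi_\theta(k')\ge\varphi_\theta(k)-(4\gamma+8\delta)v_j$ by (4). Multiplying by $q_j$ and summing over $j$ proves (5).

For $\tau=\delta$ and $\gamma=\alpha^2$, the coefficient of $R$ in (5) is $21\alpha^2+8\alpha^4\le\alpha$. This gives the first assertion.

For the second, let $Z$ attain $\Phi_0(X)$, and put $\tau=4\alpha^2+8\delta$. By (4), replacing $X$ with $X'$ raises the greatest surplus of consumer $j$ by at most $\tau v_j$. Thus every purchase from the follower remains $\tau$-acceptable. The gains $\varphi_0$ are nonnegative, so $\Phi_0(X)\le\Psi_0^\tau(X')$. Apply (5) to $X'\to_0X'$ with $\theta=0$ and $\gamma=\alpha$. This yields

$$\Phi_0(X)\le\Phi_0(X')+(8\alpha+24\alpha^3+8\alpha^4)R\le\Phi_0(X')+9\alpha R.$$

The same argument works with $X$ and $X'$ exchanged. The last assertion follows from $X\to_0X$. $\square$

By Lemma 2, it suffices to know surpluses approximately. We will measure distances through a few vertices, called hubs, which are selected by the following *hub procedure*. Its parameters are positive numbers $\rho,\Delta_1,\Delta_2,\dots$

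Round $t$ receives an induced subgraph $H_t$, where $H_1=G$. It partitions the vertices of $H_t$ into *clusters*, so that any two vertices of a cluster are at distance at most $\Delta_t$ in $H_t$. For each cluster $K_t$, with ancestors $K_1\supseteq\dots\supseteq K_{t-1}$, it performs three steps.

1. Choose a vertex $z_t\in K_t$. For each $l<t$, take a shortest path $P_{lt}$ from $z_l$ to $z_t$ in $H_l$. Its length is at most $\Delta_l$.
2. Group the vertices of $P_{lt}$ by the integer part of their distance from $z_l$ along the path divided by $\rho$. This gives $\lfloor\Delta_l/\rho\rfloor+1$ numbered *segments*, some possibly empty, each of diameter at most $\rho$ in $G$. The *hubs* of $K_t$ are $z_t$ and one vertex from every nonempty segment of these paths.
3. Remove from $K_t$ all vertices within distance $3\rho$ of its hubs, with distance measured in $G$. If any vertices remain, pass the subgraph $H_{t+1}$ induced by them to the next round.

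**Lemma 3.** *The number of rounds is bounded by a number depending only on $h$ and the sequence $(\Delta_t/\rho)$.*

*Proof.* Suppose that, for given $h$ and $(\Delta_t/\rho)$, arbitrarily long chains $K_1\supseteq K_2\supseteq\cdots$ occur. For each chain, record which pairs of numbered segments intersect. There are finitely many possible records of the first $t$ rounds. By König's lemma, there is an infinite record each finite initial part of which comes from an actual chain.

For indices $k<l<s<t$, consider the pairs of paths

$$(P_{kl},P_{st}),\qquad(P_{ks},P_{lt}),\qquad(P_{kt},P_{ls}).$$

The first pair is disjoint, because $P_{st}$ lies in $H_{l+1}$, whereas every vertex of $P_{kl}$ is within $\rho$ of a hub of $K_l$. By Ramsey's theorem, there is an infinite index set $T$ on which each of the other two pairs either always meets or never meets.

*Case 1: neither pair meets.* Then any two paths with four distinct indices in $T$ are disjoint. We form a minor in the manner of [18]. Take $h$ indices in $T$ and, for each pair $k<l$ of them, a separate larger index $t(k,l)\in T$. Assign the whole path $P_{k,t(k,l)}$ to $k$. Assign to $l$ the part of $P_{l,t(k,l)}$ that precedes its first vertex on the former path.

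This part contains $z_l$. Indeed, since $h\ge3$, the vertex $z_l$ also lies on another chosen path, which is disjoint from $P_{k,t(k,l)}$. The $h$ vertex sets so obtained are connected, disjoint, and pairwise adjacent. They form a $K_h$ minor, which is impossible.

*Case 2: one of the two pairs always meets.* Put $k=\min T$ and $T_0=T\setminus\{k\}$. For $e=1,2,\dots$, choose $l_e\in T_{e-1}$ with $l_e>\min T_{e-1}$. For any $s<t$ in $T_{e-1}$ beyond $l_e$, the meeting pair consists of a path from $z_k$ and a path from $z_{l_e}$. Color $\{s,t\}$ by the numbers of two intersecting segments of these paths, in this order. There are finitely many colors, so some infinite set is monochromatic, say with color $(\sigma_e,\sigma'_e)$. Let $T_e$ be this set without its least element.

For any $s,s'\in T_e$, the segments numbered $\sigma_e$ of $P_{ks}$ and $P_{ks'}$ both meet the segment numbered $\sigma'_e$ of some path $P_{l_et}$, which lies in $H_{l_e}$. If the second pair always meets, take any $t\in T_e$ larger than $s$ and $s'$. If we are using the third pair, take the omitted least element as $t$.

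The numbers $\sigma_e$ range over a finite set. Hence $\sigma_e=\sigma_{e'}=\sigma$ for some $e<e'$. Take $s=\min T_e$ and $s'\in T_{e'}\subseteq T_e$. Segment $\sigma$ of $P_{ks'}$ contains a vertex of $H_{l_{e'}}$, and $H_{l_{e'}}\subseteq H_{s+1}$ because $l_{e'}>s$. A chain of three intersecting segments joins this vertex to the hub of $K_s$ in segment $\sigma$ of $P_{ks}$. The vertex is therefore within $3\rho$ of that hub, contrary to step 3.

Both contradictions involve finitely many indices, so they occur in an actual chain. $\square$

To choose the clusters we use the following theorem [12, 13]. There is a number $c_h\ge1$ such that, for every graph with edge lengths and no $K_h$ minor and every $\Delta>0$, one can sample in polynomial time a partition of the vertices with two properties. Any two vertices of a part are at distance at most $\Delta$, and every ball of radius $r$ is split with probability at most $c_hr/\Delta$.

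Define the constants

$$\beta=\alpha/8,\quad D=\lceil(4c_h+8d)\lambda/\beta\rceil,\quad\Gamma=\lceil78D/\delta\rceil,\quad M=\Gamma^{\lceil1/\beta\rceil-1}.$$

We decompose the market in four steps.

*Levels.* Group the consumers by the residue of $\lfloor\log_\Gamma v_j\rfloor$ modulo $\lceil1/\beta\rceil$, and discard the lightest group. The remaining consumers fall into levels. Each level has a base $\nu$ with $\nu\le v_j<M\nu$ for its consumers, and the next nonempty level has base $\nu'\ge\Gamma M\nu$. We process the nonempty levels in increasing order, using

$$\rho=\delta\nu/26,\qquad r=2\lambda M\nu,\qquad\Delta_t=2^tDM\nu\quad(t\ge0).$$

*Blocks.* At the start of a level, the products with markups at most $M\nu$ are partitioned into blocks, each having a vertex and a vector. Some blocks are inherited from the preceding level. Each remaining product forms its own block, at the position of its kind. We maintain two invariants. Every product is within $\rho$ of its block, both in $G$ and in $\mathbb R^d$. All markups in inherited blocks are less than $\rho$.

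*Clusters.* Cut $\mathbb R^d$ by a randomly shifted grid of side $\Delta_0$, and call this round $0$. Discard a consumer $j$ of the level if the ball of radius $r$ about $y_j$ is split. For each cube containing a block or a consumer of the level, run the hub procedure with the random partitions described above. In round $t$, discard a consumer $j$ of this cube if $w_j\in H_t$ and the ball of radius $r$ about $w_j$ in $H_t$ is split. A block or consumer of the cube *belongs* to each cluster that contains its vertex.

By the choice of $D$, a consumer is discarded in round $t\ge0$ with probability at most $\beta2^{-t-1}$. We resample each partition until it discards at most a fraction $\beta2^{-t}$ of the weight concerned. By Markov's inequality, this takes at most two trials on average.

At the end of the level, the blocks of each first-round cluster are merged into one block, placed at the position of one of them. Its products are within $\rho+\Delta_1\le3DM\nu\le\delta\nu'/26$ of this position. Their markups are at most $M\nu<\delta\nu'/26$. Thus both invariants hold at the next level.

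*Classes.* For each cluster and each of its hubs $b$, consider the blocks, before merging, that belong to the cluster and lie within $r+3\rho$ of $b$. Divide their distance from $b$, their coordinates, and their markup by $\rho$, and take integer parts. Blocks with the same results form a class. We identify a class with the set of its products. The *classes of consumer $j$* are those of all clusters of his level to which he belongs. For such a class $Q$, put $s_j(Q)=\min_{i\in Q}s_j(i)$.

**Lemma 4.** *The discarded consumers have total weight at most $3\beta R$. At each level, the clusters to which a given block or consumer belongs have at most a constant number of classes. If $j$ is not discarded and $s_j(i)\ge0$, then some class $Q$ of $j$ contains $i$ and satisfies $s_j(Q)\ge s_j(i)-\delta v_j/2$.*

*Proof.* The discarded weight is at most $\beta R+\sum_{t\ge0}\beta2^{-t}R=3\beta R$.

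The ratios $\Delta_t/\rho$, $r/\rho$, and $M\nu/\rho$ depend neither on the level nor on the instance. By Lemma 3, the number of rounds is bounded by a constant. So are the number of hubs of a cluster and the number of classes for a hub.

Let $i=(a,c)$ satisfy $s_j(i)\ge0$. Then $0<c\le u_j(a)\le v_j$, so $i$ lies in a block at the level of $j$. By (2), this block is within $r$ of $j$ in both $G$ and $\mathbb R^d$. In particular, it is in the cube of $j$.

Let $w$ be the vertex of the block, and let $P$ be a shortest path from $w_j$ to $w$ in $G$. As long as $P$ lies in $H_t$, it lies in the cluster of $j$ in round $t$, since $j$ is not discarded. Hence there is a cluster containing all of $P$ that has a hub $b$ within $3\rho$ of $P$. We have

$$\operatorname{dist}(w_j,b)+\operatorname{dist}(b,w)\le\operatorname{dist}(w_j,w)+6\rho,\qquad\operatorname{dist}(b,w)\le r+3\rho.$$

Let $Q$ be the class of this cluster and hub that contains $i$. For $(a',c')\in Q$,

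$$\operatorname{dist}(w_j,w_{a'})\le\operatorname{dist}(w_j,b)+\operatorname{dist}(b,w)+2\rho\le\operatorname{dist}(w_j,w_a)+9\rho.$$

Moreover, $\|y_a-y_{a'}\|\le3\rho$ and $|c-c'|\le\rho$. By (3), $s_j(Q)\ge s_j(i)-13\rho\ge s_j(i)-\delta v_j/2$. $\square$

We now define a simplified market. Given $X$ and $Z$, a retained consumer $j$ may buy nothing, or he may select one of his classes $Q$ together with a company that offers a product of $Q$. The latter option has surplus $s_j(Q)$. Its gain is the least markup in $Q$, multiplied by $\theta$ if the company is the leader.

Call an option *eligible* if its surplus is within $\delta v_j/2$ of the greatest surplus among these options. Let $\pi_j^\theta(X,Z)$ be $q_j$ times the greatest gain of an eligible option, and put

$$\widehat\Phi_\theta(X)=\max_Z\Big\{\sum_{j\text{ retained}}\pi_j^\theta(X,Z)-g(Z)\Big\}.$$

**Lemma 5.** *We have $|\pi_j^\theta|\le2q_jv_j$, and every $X$ satisfies*

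$$\Phi_\theta(X)-\alpha R/2\le\widehat\Phi_\theta(X)\le\Psi_\theta(X)+\alpha R/2.$$

*Proof.* Fix $X$, $Z$, and a retained consumer $j$. Let $s$ and $\hat s$ be his greatest surpluses in the original and simplified markets. The definition of $s_j(Q)$ and Lemma 4 give $s-\delta v_j/2\le\hat s\le s$. By Lemma 4, his actual choice is represented by an eligible option. Conversely, an offered product that represents an eligible option has surplus at least $s-\delta v_j$, and so it is $\delta$-acceptable. The same holds for buying nothing when that option is eligible. This also proves the bound on $|\pi_j^\theta|$.

The gain of an option differs from that of a product representing it by at most $\rho\le\delta v_j$. The actual choice of a discarded consumer contributes at most his weight in absolute value. Thus both inequalities hold with error $(\delta+3\beta)R\le\alpha R/2$. $\square$

Call a family $\mathcal X$ of the leader's decisions *representative* if every $X\subseteq I_L$ has some $\widetilde X\in\mathcal X$ with

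$$f(\widetilde X)\le f(X),\qquad|\widehat\Phi_\theta(\widetilde X)-\widehat\Phi_\theta(X)|\le\alpha R/2\quad\text{for }\theta\in\{-\varepsilon,0,\varepsilon\}.\tag{6}$$

**Theorem 1.** *In a spatial market with a $\delta$-fine grid, let $\mathcal X$ be a representative family. Then the quantity*

$$UB=\max_{X\in\mathcal X}\Big\{\frac{\widehat\Phi_\varepsilon(X)-\widehat\Phi_0(X)}{\varepsilon}-f(X)\Big\}+\frac{3\alpha R}{\varepsilon}$$

*satisfies $L^*_0\le UB\le L^*_\varepsilon+\varepsilon R$.*

*Proof.* Take any $X$ and the corresponding $\widetilde X$. Lemmas 2 and 5 and (6) give

$$\widehat\Phi_\varepsilon(\widetilde X)\ge\Phi_\varepsilon(X)-\alpha R,\qquad\widehat\Phi_0(\widetilde X)\le\Psi_0(X)+\alpha R\le\Phi_0(X)+2\alpha R.$$

Hence $UB\ge(\Phi_\varepsilon(X)-\Phi_0(X))/\varepsilon-f(X)\ge L_0(X)$ by Lemma 1.

Now let $X$ attain the maximum in the definition of $UB$. Choose $X'$ with $X\to_{\varepsilon\alpha^2}X'$ and $f(X')\le f(X)$. By Lemmas 2 and 5,

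$$\widehat\Phi_\varepsilon(X)\le\Phi_\varepsilon(X')+\tfrac32\alpha R,\qquad\widehat\Phi_0(X)\ge\Phi_0(X')-\tfrac{19}2\alpha R.$$

Lemma 1 now yields $UB\le L_\varepsilon(X')+14\alpha R/\varepsilon\le L^*_\varepsilon+\varepsilon R$. $\square$

## 3. AN ALGORITHM FOR COMPUTING THE BOUND AND AN APPROXIMATE SOLUTION

Let $N$ be the length of the input. The decomposition of Section 2 takes expected time at most a constant times $N^{O(1)}$, where the exponent is absolute. Indeed, there are at most $n$ levels, at most $m+n$ relevant cubes per level, and a constant number of rounds per cube. It remains to find a representative family.

**Lemma 6.** *Given the decomposition, a representative family and the values $\widehat\Phi_{-\varepsilon}$, $\widehat\Phi_0$, $\widehat\Phi_\varepsilon$ on it can be computed in time at most a constant times $N^{O(1)}$.*

*Proof.* We first encode the simplified market with bounded treewidth. Introduce a Boolean variable for each product. For each block and each company, use a variable indicating that the company offers a product of the block. For a new one-product block, this is the product's variable or zero.

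Consider a first-round cluster at some level. Its descendant clusters are pairwise nested or disjoint. We can therefore order its blocks and retained consumers, called *items*, so that each of these clusters occupies an interval. Add one auxiliary class containing all blocks of the first-round cluster. It is not used in $\pi_j^\theta$.

For each class $Q$ of a cluster with $e$ items, and for each company, introduce variables $o_0,\dots,o_e$ with the following constraints. We require $o_0=0$. If item $s$ is a block of $Q$, then $o_s$ is the disjunction of $o_{s-1}$ and that block's variable. Otherwise $o_s=o_{s-1}$. Thus $o_e$ indicates whether the company offers a product of $Q$. For the auxiliary class, $o_e$ serves as the variable of the merged block.

Give each item a bag. The bag contains the item's own variables, if any, and the variables $o_{s-1}$, $o_s$, $o_e$ of every class of every cluster to which the item belongs, where $s$ is its position in that cluster. These bags form a path. Attach this path to the bag of the merged block at the next level. Give each product that lies in no block its own bag, and join the resulting trees arbitrarily.

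This is a tree decomposition, and its width is constant by Lemma 4. The variables of each constraint lie in one bag. So do those that determine $\pi_j^\theta$. By [19], a tree decomposition of width $k$ can be converted in polynomial time into a rooted binary one of width at most $3k+2$ and logarithmic depth. Do this, and let $B$ be the greatest number of nodes on a path from the root to a leaf.

For each $\theta$, define the *loss* as the sum of the following terms:

- $2q_jv_j-\pi_j^\theta$ for each retained consumer;
- $\min\{g_i,5R\}$ for each product offered by the follower;
- $+\infty$ for each violated constraint on the follower's variables.

All terms are nonnegative, and $Z=\emptyset$ has loss at most $4R$. Thus truncating $g_i$ does not change the least loss, which equals $2\sum_{j\text{ retained}}q_jv_j-\widehat\Phi_\theta(X)$. Round the finite terms down to multiples of $\omega=\alpha R/(4(m+n))$. This lowers the least loss by at most $\alpha R/4$. Assign each term, each constraint of the leader, and each cost $f_i$ to one bag containing its variables.

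Consider a node and an assignment of the leader's variables in its subtree that satisfies the leader's constraints assigned there. Its *cost* is the sum of the costs $f_i$ assigned to the subtree and incurred. Its *table* has an entry for each of the three values of $\theta$ and each assignment of the follower's variables in the node's bag. The entry is the least sum of the loss terms of the subtree over the follower's other variables. A table is obtained from the children's tables and the node's own terms by additions and minimizations.

Put $\kappa=\alpha/(64B)$. Call two assignments *similar* if they agree on the node's bag and their corresponding entries are both zero, both infinite, or in a common interval $[\omega(1+\kappa)^s,\omega(1+\kappa)^{s+1})$. Proceed from the leaves to the root. At each node, combine the assignments kept at its children with all compatible assignments of its own bag. From each similarity class, keep one of least cost.

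By induction, every feasible assignment at a node of height $e$, where leaves have height $1$, has a kept counterpart with three properties. It agrees on the bag, it costs no more, and its entries are within a factor $(1+\kappa)^e$ of the original entries. Indeed, substituting the children's counterparts preserves feasibility. Additions and minimizations of nonnegative numbers preserve the factor, and the selection adds one more factor $1+\kappa$.

At the root, the factor is at most $1+\alpha/32$. The least rounded losses of a decision and its counterpart thus differ by at most $\alpha R/8$. Adding the rounding error proves (6).

A table has a constant number of entries, and every positive finite entry lies between $\omega$ and $5(m+n)R$. The number of assignments kept at a node is therefore at most a constant times a constant power of $\log N$. This is at most a constant times $N$, which gives the time bound. Finally, for each kept decision, the same recursion with that decision fixed and without rounding computes $\widehat\Phi_\theta$ exactly. $\square$

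The same family provides an approximate solution. Let $X^\circ$ attain the maximum in

$$LB=\max_{X\in\mathcal X}\Big\{\frac{\widehat\Phi_0(X)-\widehat\Phi_{-\varepsilon}(X)}{\varepsilon}-f(X)\Big\}-\frac{2\alpha R}{\varepsilon}.$$

**Theorem 2.** *Fix $\varepsilon\in(0,1]$, $h$, $d$, and $\lambda$. For every spatial market with an $(\varepsilon^2/25)^4$-fine grid, the numbers $LB$, $UB$ and the decision $X^\circ$ can be computed in expected time $C(\varepsilon,h,d,\lambda)\,N^{O(1)}$, with an absolute exponent. They always satisfy*

$$L^*_{-\varepsilon}-\varepsilon R\le LB\le L_0(X^\circ)\le L^*_0\le UB\le L^*_\varepsilon+\varepsilon R.$$

*Proof.* In view of Theorem 1 and Lemma 6, only the first two inequalities remain. Lemmas 2 and 5 give

$$\widehat\Phi_0(X^\circ)\le\Phi_0(X^\circ)+\tfrac32\alpha R,\qquad\widehat\Phi_{-\varepsilon}(X^\circ)\ge\Phi_{-\varepsilon}(X^\circ)-\tfrac12\alpha R.$$

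Hence $LB\le L_0(X^\circ)$ by Lemma 1.

Let $X'$ attain $L^*_{-\varepsilon}$. Choose $X$ with $X\to_{-\varepsilon\alpha^2}X'$ and $f(X)\le f(X')$, and take $\widetilde X$ as in (6). By Lemmas 2 and 5,

$$\widehat\Phi_{-\varepsilon}(\widetilde X)\le\Phi_{-\varepsilon}(X')+2\alpha R,\qquad\widehat\Phi_0(\widetilde X)\ge\Phi_0(X')-10\alpha R.$$

Lemma 1 yields $LB\ge L_{-\varepsilon}(X')-14\alpha R/\varepsilon\ge L^*_{-\varepsilon}-\varepsilon R$. $\square$

In particular, suppose that the market is stable in the sense that $L^*_\varepsilon-L^*_{-\varepsilon}\le\eta R$. Then both the bound $UB$ and the profit of $X^\circ$ against the exact noncooperative follower are within $(\eta+\varepsilon)R$ of the optimum.

## 4. EXAMPLES

Unless stated otherwise, the examples have $d=0$, $\lambda=1$, and

$$u_j(a)=\max\{0,v_j-\operatorname{dist}(w_j,w_a)\}.$$

The markups are the positive multiples of $1/k$ up to $v_{\max}$, for a fixed integer $k\ge1/\delta$. Ties between the companies go to the leader.

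We first compare the two bounds. Let $G$ be a star with $n$ leaves and edges of length $1/k$. Each leaf holds a consumer with $q_j=v_j=1$, so $R=n$. The leader has a kind with fixed cost $0$ at the center and a kind with fixed cost $n$ at each leaf. The follower has one kind, at the center, with fixed cost $2$.

The bound of [1] has the form

$$\max_X\Big\{\sum_{j:\,X\cap I_j\ne\emptyset}\ \max_{i\in I_j}p_{ij}-f(X)\Big\}.$$

To decide whether $i\in I_j$, one forms the set $N(i)$ of admissible products that $j$ prefers to $i$, and the set $J(i)$ of consumers who prefer to $i$ no admissible product outside $N(i)$. An admissible product $i$ of the leader certainly belongs to $I_j$ if every product of the follower costs more than it can earn from $J(i)$.

Let $i$ be the leader's central product with markup $1-1/k$. Each consumer other than $j$ prefers the product with the same markup at his own leaf, and that product has negative surplus for $j$. Thus $J(i)=\{j\}$, and $i\in I_j$ for every $j$. The bound of [1] is therefore at least $(1-1/k)n$.

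On the other hand, a decision containing a leaf product yields no positive profit. If only central products are offered, then all consumers make the same choice. Suppose they buy from the leader at markup $c$. Then the follower's profit is at most zero, whereas it could secure at least $n(c-1/k)-2$ by undercutting or staying out. A reply attaining (1) for $\theta=\varepsilon$ is within $\varepsilon n$ of the follower's optimum, so $nc\le\varepsilon n+n/k+2$. Theorem 1 gives

$$UB\le3\varepsilon n+2.$$

Thus, for small $\varepsilon$ and large $n$, the error of the earlier bound is almost $R$, while that of the new bound is a small fraction of $R$.

The remaining examples concern the restrictions in Theorem 2. Let $\operatorname{vc}(H)$ denote the least size of a vertex cover of a graph $H$. Computing it is NP-hard for planar graphs [20]. For graphs of maximum degree three, it is NP-hard to estimate it within a certain fixed positive fraction of the number of edges [21].

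**Proposition.** (a) *For spatial markets with $h=6$ and a grid of any fixed fineness, it is NP-hard to distinguish $L^*_0=0$ from $L^*_0=R/9$.*

(b) *There is $\varepsilon_0>0$ such that estimating $L^*_0$ within $\varepsilon_0R$ is NP-hard even when $I_F=\emptyset$, so that all $L^*_\theta$ coincide, in each of two cases: the grid has any fixed fineness but the network is arbitrary; or the market is spatial with $d=4$ but there is only one markup.*

*Proof.* Take a graph $H$ with $e$ edges, each of length $2$. Place a kind with fixed cost $1$ at each vertex, and a consumer with $q_j=1$ and $v_j=2$ at the midpoint of each edge. A consumer pays at most $1$, and only if an endpoint of his edge is offered. At markup $1$, adding an endpoint of an uncovered edge never lowers the profit. Hence a sole owner of these kinds can earn exactly $e-\operatorname{vc}(H)$. Giving them to the leader proves the first case of (b).

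For the second case, take a one-vertex network and the single markup $1$. We use the familiar moment curve. Give the vertices $a$ of $H$ distinct rationals $t_a\in[0,1]$, and put $y_a=(t_a,t_a^2,t_a^3,t_a^4)$. For the consumer $j$ of an edge $\{b,b'\}$, put $q_j=v_j=1$, $y_j=0$, and

$$u_j(a)=1-\tfrac1{16}(t_a-t_b)^2(t_a-t_{b'})^2.$$

This is an affine function of $y_a$, and the absolute values of its linear coefficients sum to at most $1$. Thus (2) and (3) hold. Only the kinds $b$ and $b'$ give $j$ a nonnegative surplus, so again $L^*_0=e-\operatorname{vc}(H)$.

For (a), let $H$ be planar and let $s$ be a positive integer. Use the first construction, but give its kinds to the follower. Add an apex joined by edges of length $1$ to all midpoints and to a new vertex $o$. Place at the apex a kind of the follower with fixed cost $3e+s+1/2$. Attach to $o$ a pendant edge of length $2$, and place at its end the leader's only kind, with fixed cost $0$. Place two consumers at $o$, with $(q_j,v_j)=(2e,2)$ and $(e,3)$. The network without the apex is planar, so there is no $K_6$ minor. Also $R=9e$.

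Without the apex kind, the follower can earn $e-\operatorname{vc}(H)$. Offering the apex kind only at markups above $1$ is unprofitable, since it then brings at most $2e$. If it is offered at a markup of at most $1$, then the follower's best profit is $e-s-1/2$, whatever the leader does, and the leader sells nothing. The follower therefore uses the apex kind exactly when $\operatorname{vc}(H)>s$, and in that case $L^*_0=0$. Otherwise the leader sells to the last consumer at markup $1$, and $L^*_0=e=R/9$. $\square$
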